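\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[noadjust]{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicdo{\relax}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand*{\ddd}{\,\mathrm{d}}

\title{The exact price of protecting every group at all times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A protected classifier adapts to changes in the data distribution
  while its total log loss stays within a constant of that of the original model.
  The total, however, can hide unbounded harm to a subpopulation or over a period of time.
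  This paper requires one constant to bound the harm to every group in every time window,
  and finds the smallest such constant exactly.
  It depends only on the fraction $\rho$ of the available improvement that is retained
  and on the number $\Delta$ of groups to which an observation may belong;
  the time horizon and the number of groups play no role.
  For large $\Delta$, harm $c\ln\Delta$ with $c<1$ buys the fraction $4c/(1+c)^2$,
  and no more can be had even for IID data.
  The optimal procedure is a simple mixing rule,
  and its guarantee extends to all mixable loss functions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Once a prediction model has been deployed, it tends to go out of date,
and it is tempting to let it correct itself as new labels arrive.
The risk is that the corrections make things worse.
Vovk, Petej, and Gammerman \cite{VPG} treat this as a problem of insurance.
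They bet against the model and convert the resulting test martingale, the Composite Jumper, into improved predictions.
They ask two things of such a policy, that it be cheap and that it be efficient,
and they show that its \emph{price of protection},
the largest possible increase in the cumulative log loss, is a small constant.

That price is a single total over all observations since deployment.
A protected model that has done well for a year is free to give all its gains back in the next year,
and one that does well for most customers is free to do arbitrarily badly for the rest.
The conclusion of \cite{VPG} points towards both issues,
suggesting insurance against the loss of accumulated evidence and corrections that depend on the object.
In this paper the policy has to cover each group of observations, such as a region or an age band,
over each period of time.
This leads to two questions.
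\begin{description}
\item[Price]
  Can the harm be bounded by one constant for all groups and all time windows,
  when the groups overlap and there is no limit on their number or on time?
\item[Efficiency]
  How much of the improvement achieved by unconstrained adaptation survives such a guarantee?
\end{description}

The standard tool for overlapping groups and time windows is the method of specialists,
or sleeping experts \cite{FSSW,CV,AKCV},
which has been developed for multigroup learning in \cite{BL,Acharya,DHL}; see also \cite{Sun}.
It aims to keep the whole improvement.
For $M$ groups and $n$ steps under log loss it bounds the harm by about $\ln(Mn)$,
which is not a finite price.
Constant or near-constant loss relative to a baseline has been studied for a single population \cite{EKMW,KP,HCV}.
The closest result to ours comes from mathematical finance:
an investor whose capital must stay above $e^{-C}$ times its running maximum
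can keep the fraction $1-e^{-C}$ of the optimal growth rate \cite{GZ,CK,CO}.
This is the continuous-time counterpart of our problem for one group.
(Related guarantees for test martingales are given in \cite{Dawid}.)
With overlapping groups, one bet is charged to several accounts at once,
each with its own history, and the opponent decides which accounts these are.

We answer both questions exactly.
If each observation belongs to at most $\Delta$ groups,
any fraction $\rho<1$ of the improvement can be kept, on every data sequence and with no regret term,
at a price of at most $\ln\frac{\Delta}{1-\rho}$.
Theorem~\ref{thm:main} gives the optimal price for every $\rho$ and $\Delta$,
and shows that allowing a sublinear regret term does not lower it.

Section~\ref{sec:betting} defines price and efficiency,
Section~\ref{sec:protecting} describes the procedure,
and Section~\ref{sec:price} states the main theorem.
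Section~\ref{sec:finite} adds two results for finitely many groups,
and Section~\ref{sec:conclusion} lists open questions.
All proofs are in the two appendixes.

\section{Betting on behalf of overlapping groups}
\label{sec:betting}

Let $\mathbf{Y}$ be a finite label space with at least two elements.
A \emph{prediction} is a probability vector on $\mathbf{Y}$ with positive entries.
Fix a countably infinite set of names of \emph{groups} and an integer $\Delta\ge1$, the \emph{overlap}.
At each step $n=1,2,\dots$:
\begin{itemize}
\item
  Reality announces the \emph{base} prediction $p_n$, the \emph{challenger's} prediction $q_n$,
  and the set $G_n$ of groups containing the current observation, $|G_n|\le\Delta$;
\item
  we announce the protected prediction $p'_n$;
\item
  Reality announces the label $y_n\in\mathbf{Y}$.
\end{itemize}
A strategy for choosing $p'_n$ is a \emph{protector}.
The challenger is whatever we would use if harm were no concern:
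the Composite Jumper predictor, say, or a model that is retrained continually.
Nothing is assumed about Reality.

Set
\[
  z_n:=\frac{q_n(y_n)}{p_n(y_n)},
  \qquad
  r_n:=\frac{p'_n(y_n)}{p_n(y_n)},
  \qquad
  S_n:=\prod_{i=1}^n z_i,
  \qquad
  S'_n:=\prod_{i=1}^n r_i.
\]
Both $S$ and $S'$ are test martingales with respect to the base predictions,
and their logarithms are the amounts of log loss saved by the challenger and by the protector.

The \emph{price} of a protector is
\begin{equation}\label{eq:price}
  \sup\sum_{m\le i\le n:\;g\in G_i}(-\ln r_i),
\end{equation}
the supremum being over all plays of Reality, all groups $g$, and all $m\le n$.
Equivalently, it is the supremum of the \emph{drawdowns} $d_g$,
where $d_g$ starts from $0$ and is replaced by $(d_g-\ln r_n)^+$ whenever $g\in G_n$.
The whole population may be one of the groups.

A protector has \emph{efficiency} $\rho\in(0,1]$
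if there is a real sequence $\epsilon_n=o(n)$ such that, for all plays and all $n$,
\begin{equation}\label{eq:efficiency}
  \ln S'_n\ge\rho\ln S_n-\epsilon_n.
\end{equation}
Efficiency 1 is the usual requirement of sublinear regret.
Let $C(\rho,\Delta)$ be the infimum of the prices of protectors with efficiency $\rho$.

\section{Protecting groups}
\label{sec:protecting}

Our protector moves from the base prediction only part of the way towards the challenger's.
Each group containing the current observation contributes an amount of \emph{caution} that grows with its drawdown,
and the sum of these amounts determines how far we move.

Fix $\rho$ and set
\[
  v_0:=\frac{2/\rho-1}{\Delta}.
\]
A continuous function $F:[v_0,\infty)\to(0,\infty)$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
  \sum_{i=1}^{\Delta}F(u_i)
  \le
  \Bigl(\sum_{i=1}^{\Delta}u_i\Bigr)^2-1
  \quad\text{for all }u_1,\dots,u_\Delta\ge v_0
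\end{equation}
and
\[
  C_F:=\int_{v_0}^{\infty}\frac{2\ddd u}{F(u)}<\infty.
\]
Its \emph{caution function} $v:[0,C_F)\to[v_0,\infty)$ is the inverse of $u\mapsto\int_{v_0}^u 2/F$.
Thus $v(0)=v_0$, $2v'=F(v)$, and $v$ blows up at $C_F$.

\begin{algorithm}[bt]
  \caption{Cautious protector ($(p_n,q_n,G_n)_{n\ge1}\mapsto(p'_n)_{n\ge1}$)}
  \label{alg:main}
  \begin{algorithmic}[1]
    \State $d_g:=0$ for each group $g$, when it first appears
    \For{$n=1,2,\dots$:}
      \State $V:=\sum_{g\in G_n}v(d_g)+(\Delta-|G_n|)v_0$
      \State $t:=2/(1+V)$
      \State $p'_n:=(1-t)p_n+tq_n$
      \For{$g\in G_n$:}
        $d_g:=(d_g-\ln r_n)^+$
      \EndFor
    \EndFor
  \end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} stores one number per group and evaluates $v$ at most $\Delta$ times per step.
The weight $t$ equals $\rho$ when none of the groups involved has a positive drawdown, and is smaller otherwise.

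\begin{lemma}\label{lem:upper}
  For every admissible $F$, Algorithm~\ref{alg:main} keeps all drawdowns below $C_F$
  and guarantees $S'_n\ge S_n^{\rho}$ for all $n$.
\end{lemma}

In terms of the cumulative log loss over the first $n$ steps, the second guarantee reads
\[
  \Loss_n(p')\le(1-\rho)\Loss_n(p)+\rho\Loss_n(q).
\]
Any bound on the challenger's loss can be substituted here,
in particular a bound for tracking the best sequence of calibrating functions.

\begin{remark}\label{rem:mixable}
  Lemma~\ref{lem:upper} holds, with price $C_F/\beta$,
  for every finite-valued $\beta$-mixable loss function $\lambda$ \cite{Vovk98} on any label space;
  the Brier loss is an example.
  Redefine $z_n:=\exp(\beta\lambda(y_n,p_n)-\beta\lambda(y_n,q_n))$, and $r_n$ likewise.
  Mixability provides a prediction for which $r_n\ge1-t+tz_n$ whatever the label,
  and this is the only property of $p'_n$ used in the proof.
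\end{remark}

\section{The price of protection}
\label{sec:price}

Our main result says that Algorithm~\ref{alg:main}, with the right $F$, is optimal among all protectors.
For $\Delta\ge2$ let $\zeta$ be the unique root in $[\Delta-1,\infty)$ of
\begin{equation}\label{eq:zeta}
  \Delta\,\zeta\ln\zeta=(\zeta-1)(\zeta+\Delta-1),
\end{equation}
and let $s_0:=\zeta/(\Delta-1)\ge1$.

\begin{theorem}\label{thm:main}
  Let $\Delta\ge2$.
  For $a>0$ set
  \[
    \eta(s):=\sqrt{1+a(1+s)^2/s},
    \qquad
    \eta_0:=\eta(s_0),
  \]
  and define $\rho$ by
  \begin{equation}\label{eq:rho}
    \frac1\rho
    =
    \frac{(1+\eta_0)^2}{4\eta_0}
    +
    \frac{a\Delta}{4(\Delta-1)}
    \left(
      \frac{1+1/s_0}{\eta_0}-\int_{s_0}^{\infty}\frac{\ddd s}{s^2\eta(s)}
    \right).
  \end{equation}
  Then $a\mapsto\rho$ is a decreasing bijection of $(0,\infty)$ onto $(0,1)$, and
  \begin{equation}\label{eq:C}
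    C(\rho,\Delta)
    =
    \frac{\ln\zeta}{\eta_0}+\int_{s_0}^{\infty}\frac{\ddd s}{s\,\eta(s)}.
  \end{equation}
  For disjoint groups, $C(\rho,1)=\ln\frac1{1-\rho}$.
  For all $\Delta\ge1$ and $\rho<1$ the optimal price is attained by Algorithm~\ref{alg:main},
  with $\epsilon_n=0$ in \eqref{eq:efficiency}.
  Finally, $C(1,\Delta)=\infty$.
\end{theorem}

The last statement shows that some efficiency has to be given up:
no procedure with sublinear regret, Bayesian mixing included, has a finite price in the sense of \eqref{eq:price}.
The integrals in the theorem are elliptic, and the following consequences are easier to read.

\begin{corollary}\label{cor:main}
  \begin{enumerate}
  \item[(i)]
    For all $\rho<1$ and $\Delta$, we have $C(\rho,\Delta)\le\ln\frac{\Delta}{1-\rho}$.
  \item[(ii)]
    For fixed $\rho<1$ and $\Delta\to\infty$,
    \[
      C(\rho,\Delta)
      =
      \frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}\,(\ln\Delta+\ln\ln\Delta)+O(1).
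    \]
  \item[(iii)]
    For a fixed price $C>0$ and $\Delta\to\infty$, the best efficiency is $(4+o(1))\,C/\ln\Delta$.
  \end{enumerate}
\end{corollary}

To get a feeling for (i), let the groups be the values of ten categorical attributes,
each with any number of values, so that $\Delta=10$.
With $\rho=0.9$ the price is at most 2 in decimal logarithms.
On the \texttt{Bank Marketing} dataset, the Composite Jumper is reported in \cite{VPG}
to save $3231.7$ in the same units.
Used as our challenger, it would give a saving of more than $2908$,
with no group losing more than 2 over any period.

By (ii), the price $c\ln\Delta$ with $0<c<1$ corresponds in the limit to the efficiency
\begin{equation}\label{eq:curve}
  \rho^*(c):=\frac{4c}{(1+c)^2}.
\end{equation}
For example, halving the price from $\ln\Delta$ to $\frac12\ln\Delta$ costs only one ninth of the improvement.

\begin{remark}
  The curve \eqref{eq:curve} can be guessed from known facts about fractional Kelly betting \cite{MZB,BRB}.
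  In a Brownian model with known drift, staking the fraction $t$ of the Kelly bet
  keeps the fraction $t(2-t)$ of the growth rate,
  and the log capital ever falls by $C$ from its initial value with probability $e^{-(2/t-1)C}$.
  Equating this probability to $1/\Delta$ gives \eqref{eq:curve}.
  This is only a heuristic for our problem, where there is no model and the bound on harm must never fail.
\end{remark}

\begin{remark}
  Equation \eqref{eq:zeta} also determines the best constant
  for merging $\Delta$ arbitrarily dependent p-values by their harmonic mean \cite{VW}.
  The common source is the extremal coupling of Wang and Wang \cite{WW},
  which we use to certify that our $F$ is optimal.
\end{remark}

\section{Finitely many groups}
\label{sec:finite}

Theorem~\ref{thm:main} protects every group but measures the improvement over the whole population.
If there are only $M$ groups and harm is counted from the first step,
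each group can also be promised its own share of the improvement, along the same curve \eqref{eq:curve}.
Let each group $g$ have its own challenger $q^g_n$,
and let $S^g_n$ and $S'^g_n$ be the products of $q_i^g(y_i)/p_i(y_i)$ and of $r_i$, respectively,
over the steps $i\le n$ with $g\in G_i$.

\begin{theorem}\label{thm:groupwise}
  Let there be $M$ groups, overlapping arbitrarily, and let $c\in(0,1]$ and $0<\rho<\rho^*(c)$.
  The protector \eqref{eq:groupwise} in Appendix~\ref{app:further} guarantees, for all $g$ and $n$,
  \[
    \ln S'^g_n
    \ge
    \max\left(-c\ln(2M),\ \rho\ln S^g_n-\frac{\ln(2M)}{\rho^*(c)-\rho}\right).
  \]
\end{theorem}

The lower bound in Theorem~\ref{thm:main} uses an adaptive Reality with an unlimited supply of groups.
For the leading term, neither is needed.
In the \emph{IID model} with parameters $M$ and $\delta$, the labels are binary,
the base probability of 1 is always $1/2$, and the challenger's is always $(1+\delta)/2$.
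The labels are drawn from the challenger's distribution,
and each of $M$ groups contains each observation with probability $\delta$, all independently.

\begin{theorem}\label{thm:IID}
  Let $c\in(0,1)$, $\rho>\rho^*(c)$, and $A>0$.
  There is $\delta>0$ such that for each sufficiently large $M$ there is $m$ with the following property.
  If a protector ensures that no group's total harm over steps $1,\dots,m$ exceeds $c\ln M$,
  then in the IID model
  \[
    \E\ln S'_m\le\rho\E\ln S_m-A\ln M.
  \]
\end{theorem}

Applying this to consecutive blocks of $m$ steps, conditionally on the past,
we see that a protector of price $c\ln M$ has $\limsup_n\E\ln S'_n/\E\ln S_n\le\rho$,
even though it knows the true distribution.
Adding the whole population as one more group,
we also see that $\rho^*(c)$ in Theorem~\ref{thm:groupwise} cannot be increased,
whatever multiple of $\ln M$ is allowed as the regret term.

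\section{Conclusion}
\label{sec:conclusion}

A prediction model can be protected at a finite price for all groups and all periods at once,
and the trade-off between price and efficiency is governed by the overlap of the groups alone.

Several questions remain.
For mixable loss functions other than log loss we have proved only the upper bound.
Theorem~\ref{thm:main} treats the worst system of groups with a given overlap,
and particular systems, such as nested ones, may be cheaper.
We do not know what efficiency can be promised to each group separately
when harm is measured over all time windows.
Finally, our results are theoretical,
and it would be interesting to see how far above $S_n^{\rho}$ the protected martingale lies on real datasets.

\appendix

\section{Proofs of the main results}
\label{app:proofs}

Both bounds on the price rest on the following construction.
A \emph{potential} is a nondecreasing function $\phi:\R\to[0,\infty]$ that vanishes on $(-\infty,0]$.
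For $\mathbf{d}=(d_1,\dots,d_\Delta)$ with all $\phi(d_i)$ finite, set
\begin{equation}\label{eq:Z}
  Z_{\mathbf{d}}(r)
  :=
  r^{1/\rho}\exp\sum_{i=1}^{\Delta}\bigl(\phi(d_i)-\phi(d_i-\ln r)\bigr),
  \qquad r>0,
\end{equation}
where $\exp(-\infty)=0$.
This function is finite and nondecreasing, and $Z_{\mathbf{d}}(1)=1$.
Suppose $v=v_0+2\phi'$ and write $V(r):=\sum_i v(d_i-\ln r)$.
Since $1/\rho=(1+\Delta v_0)/2$, wherever the derivatives exist we have
\begin{align}
  Z'_{\mathbf{d}}(r)&=Z_{\mathbf{d}}(r)\,\frac{1+V(r)}{2r},
  \label{eq:Z1}\\
  Z''_{\mathbf{d}}(r)&=\frac{Z_{\mathbf{d}}(r)}{4r^2}\Bigl(V(r)^2-1-2\sum_i v'(d_i-\ln r)\Bigr).
  \label{eq:Z2}
\end{align}
So \eqref{eq:admissible} expresses the convexity of all $Z_{\mathbf{d}}$.
We show first that this convexity is sufficient for protection,
then that it is necessary, and then we find the best $F$.

\subsection*{Proof of Lemma~\ref{lem:upper}}

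Extend the caution function by $v(d):=v_0$ for $d<0$.
Let $\phi(d):=\frac12\int_0^d(v-v_0)$ for $d<C_F$, and $\phi(d):=\infty$ otherwise.
Taking equal arguments in \eqref{eq:admissible} gives $F(u)\le\Delta u^2$, and so
\[
  \phi(C_F-)=\int_{v_0}^\infty\frac{u-v_0}{F(u)}\ddd u=\infty.
\]

Consider step $n$, assuming that all drawdowns are below $C_F$.
Let $\mathbf{d}$ consist of the drawdowns of the groups in $G_n$, padded with zeros,
and let $r_*:=\exp(\max_i d_i-C_F)<1$.
On $(r_*,\infty)$ the function $Z_{\mathbf{d}}$ is $C^1$ and piecewise $C^2$.
Since $2v'(d)\le F(v(d))$ for all $d\ne0$, it is convex there by \eqref{eq:admissible} and \eqref{eq:Z2}.
By \eqref{eq:Z1}, $Z'_{\mathbf{d}}(1)=1/t$, whence
\[
  Z_{\mathbf{d}}(r)\ge1+\frac{r-1}{t},
  \qquad r>r_*.
\]
As $r\downarrow r_*$ the left-hand side tends to 0, which shows that $r_*\le1-t$.
Now $r_n\ge1-t+tz_n>r_*$.
Therefore, the new drawdowns are again below $C_F$, and $Z_{\mathbf{d}}(r_n)\ge z_n$.

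Take logarithms in the last inequality and drop the terms corresponding to the padding, which are nonpositive.
Since $\phi(d^+)=\phi(d)$, we find that
\[
  \ln S_n-\frac1\rho\ln S'_n+\sum_g\phi(d_g)
\]
never increases.
It starts from 0 and $\phi\ge0$, so $S'_n\ge S_n^\rho$.
\qed

\subsection*{Every protector gives rise to a potential}

\begin{lemma}\label{lem:potential}
  Suppose some protector has efficiency $\rho\in(0,1]$ and price at most $C<\infty$.
  Then there is a potential $\phi$, infinite on $(C,\infty)$,
  for which all the functions \eqref{eq:Z} are convex on $(0,\infty)$.
\end{lemma}

\begin{proof}
  The idea is to let $\phi(d)$ be the marginal value to Reality of one more group with drawdown $d$,
  when she already has a large stock of groups.

  \emph{Step 1: a potential on a grid.}
  Fix $h>0$, let $\Lambda:=\{h,2h,\dots\}\cap(0,C]$, and write $[d]:=h\lfloor d^+/h\rfloor$.
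  A \emph{position} is a finite play against the given protector
  together with a \emph{mark} in $\{0\}\cup\Lambda$ for each group, not exceeding its current drawdown.
  Let $n$ be the length of the play and $N_\lambda$ the number of groups marked $\lambda\in\Lambda$.
  These numbers are finite, and infinitely many groups are marked 0.
  For $j=1,2,\dots$ define a function of the position by
  \[
    \Psi_j
    :=
    \ln S_n-\frac1\rho\ln S'_n-\frac nj-j^2\sum_{\lambda\in\Lambda}e^{-N_\lambda/j}.
  \]
  By \eqref{eq:efficiency}, $\Psi_j$ is bounded above.
  For each $j$ choose a position, the \emph{$j$th position}, at which $\Psi_j$ is within $1/j$ of its supremum.
  Passing to a subsequence, we may assume that, at these positions,
  \[
    je^{-N_\lambda/j}\to\phi_h(\lambda)\in[0,\infty]
    \quad\text{for all }\lambda\in\Lambda.
  \]
  Notice that $\phi_h(\lambda)<\infty$ implies $N_\lambda\to\infty$.
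  Set $\phi_h(0):=0$, $\phi_h(d):=\phi_h([d])$ for $d\le C$, and $\phi_h(d):=\infty$ for $d>C$.

  Changing $N_\lambda$ by a fixed integer $k\ne0$ changes $\Psi_j$ by
  \begin{equation}\label{eq:marginal}
    j^2e^{-N_\lambda/j}\bigl(1-e^{-k/j}\bigr)\to k\,\phi_h(\lambda),
  \end{equation}
  whereas no modification of the $j$th position increases $\Psi_j$ by more than $1/j$.
  If $\phi_h(\lambda)<\infty$ and $\lambda'<\lambda$, we may lower one mark from $\lambda$ to $\lambda'$,
  which shows that $\phi_h(\lambda')\le\phi_h(\lambda)$.
  So $\phi_h$ is a potential.

  Now take any predictions $p,q$ and any $d_1,\dots,d_\Delta$ with all $\phi_h(d_i)$ finite.
  For large $j$, the $j$th position contains $\Delta$ distinct groups marked $[d_1],\dots,[d_\Delta]$.
  Let Reality announce these groups together with $p$ and $q$.
  Because of the bound on the price, the protector's reply lies in the compact set
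  $\mathcal{K}:=\{p':p'\ge e^{-C}p\}$ of predictions.
  Along a further subsequence the replies converge to some $p'\in\mathcal{K}$.

  Let Reality announce any label $y$, and put $z:=q(y)/p(y)$ and $r:=p'(y)/p(y)$.
  For large $j$, the new drawdown of the $i$th group is at least $(d_i-2h-\ln r)^+$, and it is at most $C$.
  We may therefore give this group the mark $[d_i-2h-\ln r]$.
  The resulting changes in the $N_\lambda$ do not depend on $j$ and are negative only where $\phi_h$ is finite.
  Letting $j\to\infty$ and using \eqref{eq:marginal}, we obtain, for every $y$,
  \begin{equation}\label{eq:grid}
    \ln z-\frac1\rho\ln r+\sum_i\phi_h(d_i-2h-\ln r)\le\sum_i\phi_h(d_i).
  \end{equation}

  \emph{Step 2: removing the grid.}
  By Helly's selection theorem, along some sequence $h\to0$
  the functions $\phi_h$ converge pointwise in $[0,\infty]$ to a potential $\bar\phi$.
  Let $\phi(d):=\sup_{d'<d}\bar\phi(d')$; this is a potential that is infinite on $(C,\infty)$.

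  Fix $p$, $q$, and $\mathbf{d}$ with all $\phi(d_i)$ finite.
  For $\epsilon>0$ and small $h$, the values $\phi_h(d_i-\epsilon)$ are finite,
  and we can apply \eqref{eq:grid} to the points $d_i-\epsilon$.
  Letting $h\to0$ and using the compactness of $\mathcal{K}$ and the monotonicity of $\phi_h$,
  we get $p'\in\mathcal{K}$ such that, for every $y$,
  \[
    \ln z-\frac1\rho\ln r+\sum_i\bar\phi(d_i-2\epsilon-\ln r)
    \le
    \sum_i\bar\phi(d_i-\epsilon)
    \le
    \sum_i\phi(d_i).
  \]
  Now let $\epsilon\to0$, using compactness again and $\liminf_{d'\to d}\bar\phi(d')\ge\phi(d)$.
  We conclude that for all $p$ and $q$ there is a prediction $p'$ with
  \begin{equation}\label{eq:reply}
    Z_{\mathbf{d}}\bigl(p'(y)/p(y)\bigr)\ge q(y)/p(y)
    \quad\text{for all }y.
  \end{equation}

  \emph{Step 3: convexity.}
  We claim that $\sum_y p(y)Z_{\mathbf{d}}(\bar r(y))\ge1$
  for every prediction $p$ and every positive function $\bar r$ with $\sum_y p(y)\bar r(y)=1$.
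  Otherwise there is a prediction $q$ with $q(y)/p(y)>Z_{\mathbf{d}}(\bar r(y))$ for all $y$.
  Then \eqref{eq:reply} and the monotonicity of $Z_{\mathbf{d}}$ give $p'(y)>p(y)\bar r(y)$ for all $y$,
  which is impossible as both sides sum to 1.

  Taking $\bar r$ with two values, we see that $Z_{\mathbf{d}}(1)$ lies on or below every chord spanning the point 1.
  The same holds at any $r$ with $Z_{\mathbf{d}}(r)>0$,
  because $Z_{\mathbf{d}}(r\,\cdot)/Z_{\mathbf{d}}(r)$ is the function \eqref{eq:Z} for the points $d_i-\ln r$.
  Where $Z_{\mathbf{d}}(r)=0$ it holds trivially.
  Hence $Z_{\mathbf{d}}$ is convex.
\end{proof}

\begin{lemma}\label{lem:lower}
  Under the assumptions of Lemma~\ref{lem:potential},
  there is a Borel function $\tilde F:[v_0,\infty)\to[-\infty,\infty)$
  that satisfies \eqref{eq:admissible}, is positive almost everywhere,
  and has $\int_{v_0}^\infty2/\tilde F\le C$.
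\end{lemma}

\begin{proof}
  Take $\phi$ from Lemma~\ref{lem:potential}.
  The function $Z(r):=r^{1/\rho}e^{-\Delta\phi(-\ln r)}$, which corresponds to $\mathbf{d}=\mathbf{0}$,
  is finite and convex, hence locally Lipschitz.
  So $\phi$ is finite exactly on an interval $(-\infty,C_*)$ with $C_*\le C$,
  is locally Lipschitz there, and tends to $\infty$ at $C_*$.
  Using one-sided derivatives, define for $d<C_*$
  \[
    v(d)
    :=
    v_0+2\phi'_+(d)
    =
    \frac1\Delta\left(\frac{2e^{-d}}{Z(e^{-d})}\,Z'_-(e^{-d})-1\right).
  \]
  Then $v\ge v_0$, $v=v_0$ on $(-\infty,0)$, and $v$ is unbounded.

  In the last expression, a positive locally Lipschitz function of $d$ multiplies a nonincreasing one.
  Therefore, $v$ is locally bounded and \emph{locally upper Lipschitz}:
  on each compact interval, $v(d)-Kd$ is nonincreasing for some $K$.
  By Lebesgue's theorem on monotone functions,
  such a function is differentiable almost everywhere,
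  and its increment over an interval is at most the integral of its derivative.

  Let $D$ be the set of points where $v$ is differentiable.
  For $\mathbf{d}\in D^\Delta$, the left derivative of $Z_{\mathbf{d}}$ is given by \eqref{eq:Z1} near $r=1$.
  It is nondecreasing, and its derivative at $r=1$ is \eqref{eq:Z2}.
  Hence
  \begin{equation}\label{eq:Riccati}
    \sum_i 2v'(d_i)\le\Bigl(\sum_i v(d_i)\Bigr)^2-1
    \quad\text{for all }\mathbf{d}\in D^\Delta.
  \end{equation}
  Define, with $\sup\emptyset:=-\infty$,
  \[
    \tilde F(u):=\inf_{\epsilon>0}\sup\{2v'(d):d\in D,\ |v(d)-u|<\epsilon\}.
  \]
  This function is upper semicontinuous.
  By \eqref{eq:Riccati} with equal arguments it never equals $+\infty$,
  and passing to the limit in \eqref{eq:Riccati} shows that it satisfies \eqref{eq:admissible}.

  Let $\hat F\ge\tilde F$ be continuous and positive, and put $T(u):=\int_{v_0}^u2/\hat F$.
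  The function $T\circ v$ is locally upper Lipschitz, vanishes on $(-\infty,0)$,
  and has derivative $2v'/\hat F(v)\le1$ on $D$.
  So $T(v(d))\le C$ for all $d<C_*$, and since $v$ is unbounded, $\int_{v_0}^\infty2/\hat F\le C$.
  Being upper semicontinuous, $\tilde F^+$ is a decreasing limit of such functions $\hat F$.
  Monotone convergence gives $\int_{v_0}^\infty2/\tilde F^+\le C$,
  which also shows that $\tilde F>0$ almost everywhere.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Equal arguments in \eqref{eq:admissible} give $\tilde F(u)\le\Delta u^2-1/\Delta$.
If $\rho=1$, then $v_0=1/\Delta$ and $\int2/\tilde F$ diverges at $v_0$; so $C(1,\Delta)=\infty$.
If $\Delta=1$ and $\rho<1$, the upper bound $F(u):=u^2-1$ is itself admissible,
and Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
$C(\rho,1)=\ln\frac{v_0+1}{v_0-1}=\ln\frac1{1-\rho}$.
From now on $\Delta\ge2$.

\emph{The parameters.}
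The function $x\mapsto(x-1)(x+\Delta-1)/x-\Delta\ln x$ vanishes at 1, tends to $\infty$,
and has derivative $(x-1)(x-\Delta+1)/x^2$.
So $\zeta$ is well defined, and $\zeta=1$ only for $\Delta=2$.
Since $s_0\ge1$, the function $\eta$ increases on $[s_0,\infty)$.
The expression in parentheses in \eqref{eq:rho} thus lies in $[1/\eta_0,2/\eta_0]$, and
\begin{equation}\label{eq:rho-bounds}
  0<\frac1\rho-\frac{(1+\eta_0)^2}{4\eta_0}\le\frac{a}{\eta_0}.
\end{equation}
It follows that $\rho\in(0,1)$, that $\rho\to1$ as $a\to0$, and that $\rho\to0$ as $a\to\infty$.
As $\rho$ is continuous in $a$, it takes every value in $(0,1)$.

\emph{The function $F$.}
Fix $a$.
Let $\ell(u):=2\eta_0u-(\eta_0^2+1)/\Delta$ and $f:=a(1+1/s_0)/(\Delta-1)$.
Then $\zeta f=a(1+s_0)$ and $(\Delta-1+\zeta)f=\eta_0^2-1$.
For $s\ge s_0$ define $u_-(s)$ and $u_+(s)$ by
\begin{align*}
  \ell(u_-(s_0))&=f,
  &
  u_-'(s)&=-\frac{a}{2(\Delta-1)s^2\eta(s)},\\
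  \ell(u_+(s_0))&=\zeta f,
  &
  u_+'(s)&=\frac{a}{2\eta(s)}.
\end{align*}
The function $u_+$ increases to $\infty$,
and \eqref{eq:rho} says precisely that $u_-$ decreases to $v_0$.
Define $F$ on $[v_0,\infty)$ by $F:=\ell$ on the \emph{middle interval} $[u_-(s_0),u_+(s_0)]$ and
\[
  F(u_-(s)):=\frac{a(1+1/s)}{\Delta-1},
  \qquad
  F(u_+(s)):=a(1+s),
  \qquad
  F(v_0):=\frac{a}{\Delta-1}.
\]
This function is continuous and positive, and for all $s\ge s_0$
\begin{gather}
  u_+(s)+(\Delta-1)u_-(s)=\eta(s),\label{eq:sum-u}\\
  F(u_+(s))+(\Delta-1)F(u_-(s))=\eta(s)^2-1,\label{eq:sum-F}\\
  F'(u_-(s))=F'(u_+(s))=2\eta(s).\label{eq:slope}
\end{gather}
The last two identities are immediate from the definitions.
The first holds at $s_0$ by \eqref{eq:sum-F} and the definition of $\ell$,
and both its sides have derivative $a(1-s^{-2})/(2\eta(s))$.
Splitting the integral $C_F$ into three parts, we get
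\[
  C_F
  =
  \frac{\ln\zeta}{\eta_0}
  +
  \int_{s_0}^\infty\left(\frac1{s(1+s)}+\frac1{1+s}\right)\frac{\ddd s}{\eta(s)},
\]
which is the right-hand side of \eqref{eq:C} and is finite.

\emph{$F$ is admissible.}
Let $u_1$ be the largest of $u_1,\dots,u_\Delta\ge v_0$, and let $V$ be their sum.
Choose $s\ge s_0$ with $u_+(s)=\max(u_1,u_+(s_0))$, and put $\psi(u):=F(u)-2\eta(s)u$.
By \eqref{eq:slope} and the monotonicity of $\eta$,
the function $\psi$ is nondecreasing on $[v_0,u_-(s)]$ and nonincreasing on $[u_-(s),u_+(s)]$.
Hence $\psi(u_i)\le\psi(u_-(s))$ for all $i$.
Also $\psi(u_1)\le\psi(u_+(s))$:
either $u_1=u_+(s)$, or $s=s_0$ and $\psi$ is constant on the middle interval.
By \eqref{eq:sum-u} and \eqref{eq:sum-F}, $\sum_i\psi(u_i)\le-\eta(s)^2-1$, that is,
\[
  \sum_iF(u_i)\le2\eta(s)V-\eta(s)^2-1\le V^2-1.
\]
Lemma~\ref{lem:upper} now gives $C(\rho,\Delta)\le C_F$.

\emph{$F$ is optimal.}
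We use the following theorem of Wang and Wang \cite{WW}.
If a probability distribution has a decreasing density on an interval $[x,x']$
and its mean is at least $x+(x'-x)/\Delta$,
then there exist $\Delta$ random variables, each with this distribution, whose sum is constant.

Let $\mu$ be the measure on $[v_0,\infty)$ with density $2/F^2$.
We construct a measure $\nu$ on $[v_0,\infty)^\Delta$ whose $\Delta$ marginals add up to $\mu$
and which is concentrated on the points where $F$ gives equality in \eqref{eq:admissible}.
It is the sum of two parts.

For the first part, let $w(s):=1/(a(1+s)^2\eta(s))$ and notice that
\[
  \frac{2u_+'(s)}{F(u_+(s))^2}=w(s),
  \qquad
  \frac{2|u_-'(s)|}{F(u_-(s))^2}=(\Delta-1)w(s).
\]
Take the image of $w(s)\ddd s$ on $(s_0,\infty)$ under $s\mapsto(u_+(s),u_-(s),\dots,u_-(s))$.
Its marginals add up to $\mu$ outside the middle interval,
and equality in \eqref{eq:admissible} holds by \eqref{eq:sum-u} and \eqref{eq:sum-F}.

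The second part is needed only for $\Delta\ge3$, when the middle interval is nondegenerate.
The normalized restriction of $\mu$ to this interval has a decreasing density.
By \eqref{eq:zeta}, the mean of the affine function $\ell$ under it is
\[
  \frac{\ln\zeta}{1/f-1/(\zeta f)}
  =
  \frac{(\zeta+\Delta-1)f}{\Delta}
  =
  \frac{\eta_0^2-1}{\Delta}
  =
  \ell\Bigl(\frac{\eta_0}{\Delta}\Bigr).
\]
So its own mean is $\eta_0/\Delta$, which equals $u_-(s_0)+(u_+(s_0)-u_-(s_0))/\Delta$ by \eqref{eq:sum-u}.
The theorem of Wang and Wang gives $\Delta$ random variables with this distribution and sum $\eta_0$.
The values of $F=\ell$ at them add up to $\eta_0^2-1$, as required.
The second part of $\nu$ is their joint distribution
multiplied by $1/\Delta$ times the $\mu$-measure of the middle interval.

Now let a protector have efficiency $\rho$ and price $C<\infty$, and take $\tilde F$ from Lemma~\ref{lem:lower}.
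Then
\[
  \int\tilde F\ddd\mu
  =
  \int\sum_i\tilde F(u_i)\ddd\nu
  \le
  \int\sum_iF(u_i)\ddd\nu
  =
  \int F\ddd\mu
  =
  C_F.
\]
By the Cauchy--Schwarz inequality,
\[
  C_F^2
  =
  \left(\int_{v_0}^\infty\frac2F\right)^2
  \le
  \int_{v_0}^\infty\frac2{\tilde F}\,\int_{v_0}^\infty\frac{2\tilde F}{F^2}
  \le
  C\,C_F.
\]
Thus $C\ge C_F$, which proves \eqref{eq:C}.

The right-hand side of \eqref{eq:C} is strictly decreasing in $a$, so $\rho$ determines $a$.
The map $a\mapsto\rho$ is therefore a continuous bijection, and its limits at $0$ and $\infty$ show that it decreases.
\qed

\subsection*{Proof of Corollary~\ref{cor:main}}

For (i), let $V_0:=\Delta v_0$, $\alpha:=(V_0-1)/\Delta$, $\beta:=V_0+1$,
and $F(v_0+x):=(x+\alpha)(x+\beta)$ for $x\ge0$.
This function is admissible, since $\sum x_i^2\le(\sum x_i)^2$, $\alpha+\beta\le2V_0$, and $\Delta\alpha\beta=V_0^2-1$.
We have $C_F=\frac{2}{\beta-\alpha}\ln\frac\beta\alpha$,
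where $\beta-\alpha\ge2$ and $\beta/\alpha=\Delta/(1-\rho)$.

As $\Delta\to\infty$, equation \eqref{eq:zeta} gives $\zeta/\Delta=\ln\zeta-1+o(1)$.
Hence $s_0\sim\ln\Delta$ and $\ln\zeta=\ln\Delta+\ln\ln\Delta+o(1)$.
From $as_0\le\eta_0^2-1\le4as_0$, $\eta(s)\ge\sqrt{as}$, and \eqref{eq:rho-bounds} we obtain
\[
  1\le\frac{\rho^*(1/\eta_0)}{\rho}\le1+\frac4{s_0},
  \qquad
  0\le C(\rho,\Delta)-\frac{\ln\zeta}{\eta_0}\le\frac{4}{\sqrt{\eta_0^2-1}}.
\]
For fixed $\rho$, the first pair of inequalities gives $1/\eta_0=c+O(1/\ln\Delta)$,
where $c\in(0,1)$ solves $\rho^*(c)=\rho$, and the second pair then gives (ii).
For (iii), the right-hand side of \eqref{eq:C} decreases continuously from $\infty$ to 0 as $a$ grows,
so the best efficiency solves $C(\rho,\Delta)=C$.
The second pair gives $\eta_0\sim\ln\Delta/C$, and the first gives $\rho\sim4/\eta_0$.
\qed

\section{Proofs for finitely many groups}
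\label{app:further}

\subsection*{Proof of Theorem~\ref{thm:groupwise}}

As in \cite{CV}, we keep a sum of exponential weights from increasing;
here the weights involve the base and the challenger together.
Let $k:=(1-c)/(2c)$, so that $1/c=2k+1$ and $\rho^*(c)=(2k+1)/(k+1)^2$.
Put
\[
  \kappa:=\frac{(k+1)^2(\rho^*(c)-\rho)}{1-\rho}\ge\rho^*(c)-\rho.
\]
The two pairs $(\alpha,\beta)=(2k+1,0)$ and $(\alpha,\beta)=((1-\rho)\kappa,\rho\kappa)$
both satisfy $\beta(\alpha+k^2)=\alpha(2k+1-\alpha)$.
Consequently, for all real $x$ and $u$,
\begin{multline}\label{eq:square}
  2kx(\alpha x+\beta u)-(\alpha x+\beta u)^2+\alpha x^2+\beta u^2\\
  =
  \frac{\beta}{\alpha+k^2}\bigl((\alpha+k^2)x-(\alpha-k)u\bigr)^2
  \ge0.
\end{multline}

Let $j$ range over the $2M$ combinations of a group $g_j$ and one of the two pairs $(\alpha_j,\beta_j)$.
Before step $n$, set
$B_j:=(S^{g_j}_{n-1})^{\beta_j}(S'^{g_j}_{n-1})^{-\alpha_j-\beta_j}$ and predict
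\begin{equation}\label{eq:groupwise}
  p'_n
  :=
  \frac{\sum_jB_j(\alpha_jp_n+\beta_jq_n^{g_j})}{\sum_jB_j(\alpha_j+\beta_j)}.
\end{equation}
Here and below the sums are over the $j$ with $g_j\in G_n$; if there are none, $p'_n:=p_n$.
It suffices to show that $\sum_jB_j$ does not increase at this step.
The other weights do not change, so then $B_j\le2M$ at all times,
and taking logarithms gives both bounds of the theorem.

For $s\in[0,1]$ let $z_j(s):=1-s+s\,q_n^{g_j}(y_n)/p_n(y_n)$,
and define the smooth function $r(s)>0$ implicitly by
\[
  \sum_jT_j(s)=\sum_jB_j,
  \qquad
  T_j(s):=B_j\,z_j(s)^{\beta_j}r(s)^{-\alpha_j-\beta_j}.
\]
Write $x:=-r'/r$ and $u_j:=z_j'/z_j+x$.
Differentiating once gives $\sum_jT_j(\alpha_jx+\beta_ju_j)=0$.
Differentiating again, and using this identity and \eqref{eq:square}, we get
\begin{align*}
  \frac{r''}{r}\sum_jT_j(\alpha_j+\beta_j)
  &=
  \sum_jT_j\bigl((\alpha_jx+\beta_ju_j)^2-\alpha_jx^2-\beta_ju_j^2\bigr)\\
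  &\le
  2kx\sum_jT_j(\alpha_jx+\beta_ju_j)=0.
\end{align*}
So $r$ is concave.
By \eqref{eq:groupwise}, $r_n=r(0)+r'(0)\ge r(1)$.
The new weights are therefore at most $T_j(1)$, and their sum is at most $\sum_jB_j$.
\qed

\subsection*{Proof of Theorem~\ref{thm:IID}}

We evaluate the guarantee for each group under a distribution that is unfavourable to that group,
and show that the protector cannot tell which group has been singled out.
The second step is a soft covering argument of the kind introduced in \cite{Wyner}.

Let $b:=(1-c)/(1+c)$, so that $\rho^*:=\rho^*(c)=1-b^2=c(1+b)^2$.
Fix $\tau\in(0,1)$ with $\rho^*/(1-\tau)<\rho$.
For a small $\delta$, to be chosen independently of $M$, let
\[
  m:=\left\lfloor\frac{2(1-\tau)\ln M}{(1+b)^2\delta^3}\right\rfloor.
\]
Code the labels as $\xi_n=\pm1$, with $\E\xi_n=\delta$, and let $I_{g,n}$ be the indicator of $g\in G_n$.
We can write $r_n=1+\sigma_n\xi_n$, where $\sigma_n\in(-1,1)$ is chosen before $\xi_n$ is seen.
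Put
\[
  \Gamma_x(\sigma):=\tfrac{1+x}2\ln(1+\sigma)+\tfrac{1-x}2\ln(1-\sigma),
  \qquad
  K(x):=\max_\sigma\Gamma_x(\sigma)=\Gamma_x(x).
\]
The ratio $K(x)/x^2$ increases on $(0,1)$ from $1/2$.
In particular,
\begin{equation}\label{eq:oracle}
  \E\ln S_m=mK(\delta)\ge\frac{(1-\tau)\ln M}{(1+b)^2\delta}-1.
\end{equation}

Define
\[
  W_{g,n}:=1-\frac{(1+b)\delta\,(I_{g,n}-\delta)(\xi_n-\delta)}{(1-\delta)(1-\delta^2)},
  \qquad
  L_{g,n}:=\prod_{i=1}^nW_{g,i}.
\]
For small $\delta$, $W_{g,n}=1+O(\delta)$ is positive.
Its mean is 1 when we average over either $\xi_n$ or $I_{g,n}$.
When $I_{g,n}=1$, reweighting by $W_{g,n}$ changes the mean of $\xi_n$ to $-b\delta$.
The guarantee for group $g$ holds surely, and so
\[
  -c\ln M
  \le
  \E\Bigl(L_{g,m}\sum_{n=1}^mI_{g,n}\ln r_n\Bigr)
  =
  \sum_{n=1}^m\E\bigl(L_{g,n-1}I_{g,n}\Gamma_{-b\delta}(\sigma_n)\bigr).
\]
Average this over $g$, multiply by $b/\delta$, and add $\E\ln S'_m=\sum_n\E\Gamma_\delta(\sigma_n)$.
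This gives
\begin{equation}\label{eq:Lagrange}
  \E\ln S'_m\le\frac{bc\ln M}{\delta}+\sum_{n=1}^m\E H(\Pi_n),
\end{equation}
where
\[
  \Pi_n:=\frac1M\sum_g\frac{L_{g,n-1}I_{g,n}}{\delta},
  \qquad
  H(u):=\max_\sigma\bigl(\Gamma_\delta(\sigma)+bu\,\Gamma_{-b\delta}(\sigma)\bigr).
\]
For $u\ge0$ the maximum is attained at $\sigma=\delta(1-b^2u)/(1+bu)\in[-\delta,\delta]$.
Hence $H$ is 1-Lipschitz when $\delta\le1/2$, and
\[
  H(1)=(1+b)K((1-b)\delta)\le(1-b)\rho^*K(\delta).
\]

Given the labels, $\Pi_n$ is the average of $M$ independent variables with mean 1.
The inequality of von Bahr and Esseen \cite{BE} states that
$\E|\sum X_g|^{\gamma}\le2\sum\E|X_g|^{\gamma}$ for independent centred $X_g$ and $\gamma\in[1,2]$.
Applying it conditionally on the labels, we get
\[
  \E|\Pi_n-1|^{1+\delta}\le8(\delta M)^{-\delta}\bigl(\E W_{g,1}^{1+\delta}\bigr)^{m}.
\]
Since $\E(W_{g,1}-1)^2=(1+b)^2\delta^3(1+O(\delta))$, Taylor's formula gives
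\[
  \ln\E W_{g,1}^{1+\delta}\le\tfrac12(1+b)^2\delta^4(1+O(\delta)).
\]
For small $\delta$ we therefore have $\E|\Pi_n-1|^{1+\delta}\le8\delta^{-\delta}M^{-\delta\tau/2}$.
As $m=O(\ln M)$, it follows that $\sum_{n\le m}\E|\Pi_n-1|\to0$ as $M\to\infty$.
Combining this with \eqref{eq:oracle} and \eqref{eq:Lagrange},
\[
  \E\ln S'_m
  \le
  \left(\frac{b\rho^*}{1-\tau}+(1-b)\rho^*\right)\E\ln S_m+O(1)
  \le
  \frac{\rho^*}{1-\tau}\E\ln S_m+O(1).
\]
By \eqref{eq:oracle}, it remains to take $\delta$ so small that also
$(\rho(1-\tau)-\rho^*)/(4\delta)>A$.
\qed

\end{document}
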